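# Barren gorges are typical: the adiabatic minimum in variational simulation of the Ising chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for warm-started variational time evolution assume that the loss is not exponentially flat in the direction in which its minimum moves. A failure of this assumption, called a barren gorge, has been expected only for highly degenerate circuits. Here we ask how this curvature depends on circuit depth, and answer the question for the Hamiltonian variational ansatz of the transverse-field Ising chain. With $M$ parameters and $n>2M$ qubits, the Fisher information matrix has full rank almost everywhere. Nevertheless, on all but a vanishing fraction of the landscape the curvature is $n\,M^{-\Theta(M)}$, and the minimum moves off at super-exponential speed. Exponentially flat gorges also occur at Trotter circuits. Both results follow from one inequality, which bounds the curvature by the size of a polygon in the hyperbolic plane. We then prove that the typical gorge does not obstruct training: polynomially many steps of gradient descent absorb a time-step to any inverse-polynomial relative accuracy.

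## I. Introduction

Variational quantum algorithms train a parametrized circuit using losses measured on a quantum computer [1]. From a random starting point the gradients are often exponentially small [2], which has drawn attention to warm starts. Iterative compression of time evolution [3, 4] supplies these automatically, since the circuit learned at one time initializes the circuit for the next.

Puig, Drudis, Thanasilp and Holmes [5] proved that each iteration of this scheme has a region of substantial gradients and approximate convexity. They also showed that the *adiabatic minimum*, the continuation of the previous optimum, stays in that region if the time-step is small compared with a curvature $\beta_A$. They called an exponentially small $\beta_A$ a *barren gorge* and argued that it is unlikely without strong degeneracy. Their numerical evidence came from two-layer circuits on a growing number of qubits.

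The gradient bounds have since been generalized [6, 7], but convergence results still carry hypotheses of this kind. Ref. [8] assumes a lower bound on the Fisher information along the tracked branch. Ref. [9] proves convergence at minimal depth, and for deep circuits sets aside super-polynomially small convex regions as pathological. For the Fisher matrix itself, the rank is well studied and spectra have been computed numerically [10, 11]. Tiny singular values are familiar in parametric time evolution [12], and the related problem of inverting quantum signal processing can be unstable [13]. We know of no earlier proof of how $\beta_A$ scales with depth for a standard ansatz. A small Fisher eigenvalue would not settle this, because the minimum need not move along the flat direction.

Here we determine the scaling for the Ising chain and its Hamiltonian variational ansatz [14], one of the examples used in Ref. [5]. We find that $\beta_A$ decays faster than exponentially in the depth at typical parameters. We also prove a training guarantee at those same parameters that makes no assumption on the curvature.

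## II. Preliminaries

### A. Iterative compression for the Ising chain

On a ring of $n$ qubits, let

$$A=\sum_j Z_j,\qquad B=\sum_j X_jX_{j+1},\qquad H=gA+JB,$$

with $g$ and $J\neq0$ fixed. The initial state is $|\psi_0\rangle=|0\rangle^{\otimes n}$ and the ansatz is

$$U(\theta)=e^{-i\theta_MA}e^{-i\theta_{M-1}B}\cdots e^{-i\theta_2A}e^{-i\theta_1B}.$$

Throughout, $n$ and $M\ge4$ are even and $n\ge 2M+2$. Section III F treats the version in which every gate has its own parameter.

Given the previous solution $\theta^*$, one iteration minimizes

$$\mathcal L(\theta,\delta t)=1-\big|\langle\psi_0|U(\theta)^\dagger e^{-iH\delta t}U(\theta^*)|\psi_0\rangle\big|^2 .$$

We write $\varphi_l=4\theta^*_l$ and call $\theta^*$ *regular* if none of $\varphi_1,\dots,\varphi_{M-1}$ is a multiple of $2\pi$.

### B. Adiabatic minima and barren gorges

The Hessian at $(\theta^*,0)$ is $\mathcal F/2$, where $\mathcal F$ is the quantum Fisher information matrix. At every regular point its smallest eigenvalue $\mu_{\min}$ is positive (Appendix A). For small $\delta t$ there is therefore a unique smooth branch of minima $\theta_A(\delta t)$ with $\theta_A(0)=\theta^*$. Its initial velocity $\dot\theta_A$ is also the velocity prescribed by McLachlan's variational principle [15]. Following Ref. [5], define

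$$\beta_A=\frac{\dot\theta_A^{T}\,\nabla^2_\theta\mathcal L(\theta^*,0)\,\dot\theta_A}{\|\dot\theta_A\|_2^2}\;\ge\;\frac{\mu_{\min}}2 .$$

If $\dot\theta_A=0$ we set $\beta_A=\mu_{\min}/2$.

The guarantee of Ref. [5] requires $\delta t\in O(\beta_A/(M\|H\|))$. Its proof needs the curvature to be bounded below throughout the step, so the value at $\delta t=0$ limits the time-steps it can certify.

## III. Main Results

### A. Overview of analysis

The operator $B$ generates the layer that would come next if the ansatz were longer. To absorb a time-step, the optimizer must approximate this $(M+1)$-th tangent vector by the previous $M$. Finding $\dot\theta_A$ is thus an extrapolation problem.

In momentum space the tangent vectors are polynomials in $\lambda=\cos k$. We show that a determinant of the extrapolation errors has all its zeros in $[-1,1]$, so it is large at $\lambda=\cosh\kappa>1$. At such unphysical momenta the circuit traces a polygon in the hyperbolic plane. If the polygon is small, the determinant can only be large because the extrapolation coefficients are large.

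### B. Upper bound on the curvature

For $\kappa>0$, draw points $P_0,\dots,P_M$ in the hyperbolic plane as follows. The distance from $P_0$ to $P_1$ is $\kappa$, and $P_{l+1}$ is obtained by rotating $P_{l-1}$ about $P_l$ through the angle $-\varphi_l$. Let $S(\kappa)$ be the largest half-perimeter of a triangle with vertices among these points, and set

$$\Gamma(\kappa)=2(1-e^{-2\kappa})^2\,(\cosh\kappa-1)^M\,e^{-S(\kappa)}\prod_{l=1}^{M-1}(1-\cos\varphi_l). \tag{1}$$

**Theorem 1** (Curvature bound, Informal). *At every regular point, for every $\kappa>0$ and for most values of the last angle $\theta_M^*$,*

$$\beta_A\in O\!\left(\frac{nM}{\Gamma(\kappa)}\right).$$

A polygon with long sides usually runs off to infinity, and then $e^{-S}$ roughly cancels the other factors in Eq. (1). A gorge appears whenever some side length makes the polygon curl up or double back. The side length is a free parameter of the proof, so we may tune it to the circuit.

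### C. Barren gorges at random parameters

**Theorem 2** (Barren gorges are typical, Informal). *For uniformly random $\theta^*$, with probability tending to one as $M\to\infty$,*

$$\beta_A=n\,M^{-\Theta(M)},\qquad \mu_{\min}=n\,M^{-\Theta(M)},\qquad \|\dot\theta_A\|_2\ge M^{(1/4-o(1))M}.$$

The cause is a single weak layer. Among $M$ random angles, one near the middle of the circuit has size roughly $1/M$. For a suitable $\kappa\approx\log M$ the polygon folds in half at that vertex, which halves $S$.

The time-step certified by Ref. [5] is therefore super-polynomially small in $n$ already at depth $M\sim\log n$. The effect cannot be seen by varying $n$ at fixed depth, because $\dot\theta_A$ is exactly independent of $n$ in this model (Appendix A).

### D. Barren gorges at Trotter circuits

Product formulas are the most natural warm starts for time evolution. They do not avoid the effect.

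**Theorem 3** (Trotter circuits, Informal). *Let $g\neq0$ and $(|J|+|g|)\tau<\pi/3$. At least one of the first- and second-order Trotter circuits with $M/2$ steps of length $\tau$ has*

$$\beta_A\le n\operatorname{poly}(M/\tau)\,\big[2\cos((|J|+|g|)\tau)\big]^{-2M}.$$

*Exponential decay persists for arbitrary small positive angles of comparable size, for most values of the last angle.*

Here the polygon turns steadily in one direction. For the periodic circuits, a suitable $\kappa$ makes it follow a horocycle, so that $S$ grows only logarithmically in $M$.

### E. Training inside the gorge

Theorem 2 makes the existing guarantee uninformative, but training still succeeds.

**Theorem 4** (Trainability without curvature, Informal). *Let $n\le\operatorname{poly}(M)$ and $\nu\ge1/\operatorname{poly}(M)$. For uniformly random $\theta^*$ and polynomially small $\delta t$, with probability tending to one, gradient descent from $\theta^*$ reaches a loss $O(\nu^2\delta t^2)$ in polynomially many iterations. It never moves further than $O(\delta t)$.*

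For comparison, the loss at $\theta^*$ itself is $\operatorname{Var}(H)\,\delta t^2$ to leading order. A bounded velocity already extrapolates with stretched-exponentially small error. The exact minimum uses a super-exponential velocity to improve on that, while gradient descent stops long before it resolves the flat directions. Ref. [12] gives error bounds for regularized time evolution conditional on a good bounded velocity. The main step in Theorem 4 is to prove that one exists.

### F. Outlook on other ansätze and Hamiltonians

*Independent parameters.* Give each of the $nM$ gates its own angle, as in Ref. [5], and start from the same circuit $U(\theta^*)$. The initial velocity of any differentiable adiabatic minimum solves a translation-invariant least-squares problem. Its average over translations is again a solution and has no larger norm. That average must be $\dot\theta_A$ repeated $n$ times. All solutions give the same numerator in $\beta_A$, so our upper bounds on $\beta_A$ carry over. Gradient descent preserves translation invariance, so Theorem 4 also carries over with the learning rate multiplied by $n$, and each angle moves by $O(\delta t)$.

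*Other Hamiltonians.* Keep the ansatz and take $H=H'+JB$, with $H'$ arbitrary and possibly interacting. The velocity is linear in $H$, so it equals $y'+Jx$, where $x$ is the velocity generated by $B$. Hence $\|\dot\theta_A\|_2\ge\delta\|x\|_2/2$ for all $J$ outside an interval of length $\delta$. Our proofs bound $\|x\|_2$ from below, so the gorge does not require $H$ to be integrable.

## IV. Discussion

In a standard model, the curvature assumed by warm-start guarantees is typically super-exponentially small, even though no parameter is redundant. Such assumptions therefore cannot be justified by genericity. At the same points a training step provably works. This suggests basing guarantees on the error reachable with a bounded update, rather than on the location of an exact minimum.

Our analysis has several limits. Theorems 1–3 concern the start of the adiabatic branch and do not determine how far it travels at finite $\delta t$. Theorem 2 is asymptotic, and the constants in its two exponents are not matched. Theorem 4 assumes exact gradients and covers one iteration, since later iterates need not be uniformly distributed. Finally, we use the free-fermion structure and translation invariance of the circuit. The behavior of $\beta_A$ for generic interacting circuits remains open.

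## Appendix A: Preliminaries

The constants $c,C>0$ and those in $O(\cdot)$ depend only on $J$, $g$ and, where they occur, $\gamma$ and $q$. We write $c_l=\cos\varphi_l$, $s_l=\sin\varphi_l$ and $\Lambda_l=\prod_{j\le l}(1-c_j)$.

### 1. Reduction to polynomial extrapolation

We use the standard Jordan–Wigner solution [16]. The state $|\psi_0\rangle$ lies in a subspace invariant under $A$ and $B$, which is a product of qubits labeled by $k\in\{\pi/n,3\pi/n,\dots,(n-1)\pi/n\}$. On this subspace

$$|\psi_0\rangle=\bigotimes_k|\!\uparrow\rangle,\qquad A=2\sum_k\sigma^z_k,\qquad B=2\sum_k(\cos k\,\sigma_k^z+\sin k\,\sigma_k^x).$$

Layer $l$ acts on the Bloch vector of mode $k$ as a rotation $R_l$ through $\varphi_l$. Its axis $\mathbf n_l$ is $\hat z$ for even $l$ and $(\sin k,0,\cos k)$ for odd $l$. Put $\mathbf h_0=\hat z$ and, for $1\le l\le M+1$,

$$\mathbf h_l=R_1^{-1}\cdots R_{l-1}^{-1}\mathbf n_l=R_y(k)R_z(-\varphi_1)R_y(-k)\cdots R_z(-\varphi_{l-1})R_y\big((-1)^{l-1}k\big)\hat z. \tag{A1}$$

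Then $\mathbf h_l\cdot\mathbf h_{l+1}=\lambda:=\cos k$, and $\mathbf h_{l+1}$ is $\mathbf h_{l-1}$ rotated about $\mathbf h_l$ through $-\varphi_l$.

Write the $xy$-components of $\mathbf h_l$ and of $\mathbf h_l\times\mathbf h_{l+1}$ as $\sin k\;v_l$ and $\sin k\;u_l$. Rodrigues' formula gives

$$\begin{aligned}v_{l+1}&=(1-c_l)\lambda v_l+c_lv_{l-1}+s_lu_{l-1},\\ u_l&=s_l(v_{l-1}-\lambda v_l)-c_lu_{l-1},\end{aligned}\tag{A2}$$

with $v_0=0$, $v_1=(1,0)$ and $u_0=(0,1)$. Thus $v_l,u_l\in\mathbb R[\lambda]^2$, the degree of $u_l$ is at most $l$, and

$$v_l=\Lambda_{l-1}\lambda^{l-1}(1,0)+\text{lower terms}.$$

On polynomial vectors of degree at most $M$, define

$$\|f\|^2=4\sum_k\sin^2k\,|f(\cos k)|^2 .$$

This is a Euclidean norm, because there are $n/2\ge M+1$ distinct nodes. It satisfies $\|v_l\|^2\le2n$. We will also use the quadrature rule

$$\sum_kF(k)=\frac n2\int_0^{2\pi}F(k)\frac{dk}{2\pi}, \tag{A3}$$

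valid for even trigonometric polynomials $F$ of degree less than $n$.

On the invariant subspace, $U^\dagger\partial_lU=-2i\sum_k\mathbf h_l\cdot\boldsymbol\sigma_k$ and $U^\dagger HU=2\sum_k(g\mathbf h_M+J\mathbf h_{M+1})\cdot\boldsymbol\sigma_k$. Only the $xy$-components move $|\psi_0\rangle$. Therefore

$$\mathcal L(\theta^*+\Delta,\delta t)=\Big\|\sum_{l=1}^M\Delta_lv_l-\delta t\,(gv_M+Jv_{M+1})\Big\|^2+\text{third-order terms}. \tag{A4}$$

In particular $\mathcal F_{lm}=4\langle v_l,v_m\rangle$. At a regular point $v_1,\dots,v_M$ have distinct degrees, so $\mathcal F>0$.

Let $\Pi$ be the orthogonal projection onto $\mathcal T=\operatorname{span}(v_1,\dots,v_M)$, and define $x\in\mathbb R^M$ by $\Pi v_{M+1}=\sum_lx_lv_l$. The implicit function theorem gives

$$\dot\theta_A=g\,e_M+Jx, \tag{A5}$$

where $e_M$ is the last coordinate vector. By Eq. (A3), $x$ does not depend on $n$.

The bound on $\|v_l\|$ gives $\beta_A\le4nM$ and $\beta_A\|\dot\theta_A\|_2^2\le4n(|g|+|J|)^2$. Also $1+\|x\|_1\le C(1+\sqrt M\|\dot\theta_A\|_2)$. Combining these,

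$$\beta_A\le\frac{CnM}{(1+\|x\|_1)^2}. \tag{A6}$$

### 2. Hyperbolic polygons

Set $k=i\kappa$ in Eq. (A1) and divide the $x$ and $y$ coordinates by $i$. The matrices $R_z$ are unchanged, and $R_y(\pm i\kappa)$ become Lorentz boosts. The vectors $\mathbf h_l$ become real points $P_l$ of the hyperboloid model, with $P_0=(0,0,1)$ and $xy$-components $\sinh\kappa\;v_l(\cosh\kappa)$. These are the points of Section III B, together with one more, $P_{M+1}$.

**Lemma 1.** *Three points of the hyperboloid forming a triangle of half-perimeter $s$ satisfy $|\det(P,P',P'')|\le e^s/2$.*

*Proof.* Let the sides be $d_1,d_2,d_3$. The Lorentzian Gram determinant gives

$$\det(P,P',P'')^2=1-\sum_i\cosh^2d_i+2\prod_i\cosh d_i=4\sinh s\prod_i\sinh(s-d_i)\le e^{2s}/4.\qquad\square$$

To bound $S$, we view the polygon from the ideal endpoint $\omega$ of the ray from $P_1$ through $P_0$. Put $\varepsilon=e^{-\kappa}$ and $\zeta_j=\varphi_j/2$. At $P_j$, let $2a_j$ and $2b_j$ be the oriented angles from the backward and forward edges, respectively, to the ray toward $\omega$. Let $y_j$ be the height of $P_j$ in an upper half-plane chart with $\omega=\infty$.

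**Lemma 2.** *We have $b_0=\pi/2$, $a_1=0$ and, with angles taken modulo $\pi$,*

$$b_j=\zeta_j+a_j,\qquad a_{j+1}=-\arctan(\varepsilon\cot b_j),\qquad \frac{y_j}{y_{j+1}}=\varepsilon^{-1}\sin^2b_j+\varepsilon\cos^2b_j. \tag{A7}$$

*Proof.* The first relation is the definition of the polygon. Up to similarity, a non-vertical geodesic is $t\mapsto(\tanh t,\operatorname{sech}t)$, with $t$ the arc length. Its forward tangent makes an angle $2b$ with the upward vertical, where $\tan b=e^t$. At $t+\kappa$ the backward tangent lies on the other side of the vertical, and the tangent of half its angle is $e^{-t-\kappa}$. The ratio of heights is $\cosh(t+\kappa)/\cosh t$. Vertical edges follow by continuity. $\square$

**Lemma 3.** *Suppose that for some index $m$ and some $Q\ge1$, we have $y_j\le Qy_i$ whenever $j$ lies between $i$ and $m$, endpoints included. Then*

$$S\le\log\big(\max_jy_j/y_m\big)+O(\kappa+\log(MQ)).$$

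*Proof.* Let $\xi_j$ be the horizontal coordinates. The distance formula gives $|\xi_{j+1}-\xi_j|\le e^{\kappa/2}\sqrt{y_jy_{j+1}}$, so $|\xi_i-\xi_m|\le MQe^{\kappa/2}y_i$. Hence $P_i$ is within distance $O(\kappa+\log(MQ))$ of $(\xi_m,y_i)$. These points lie on one geodesic, at heights between $y_m/Q$ and $\max_jy_j$. The half-perimeter of three collinear points is their largest distance. $\square$

## Appendix B: Upper bound on the curvature

### 1. Zeros of the residual determinant

Define the residuals

$$\rho_1=(1-\Pi)(\lambda v_M),\qquad\rho_2=(1-\Pi)u_{M-1}.$$

Neither they nor $\mathcal T$ depend on $\varphi_M$. To locate the zeros of their determinant, we adapt the standard argument for matrix orthogonal polynomials [17].

**Proposition 1.** *At a regular point, $D(\lambda)=\det(\rho_1(\lambda),\rho_2(\lambda))$ has degree $M$ and leading coefficient $\Lambda_{M-1}$. All its zeros lie in $[-1,1]$.*

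*Proof.* **Degree.** Let $E_l=\det(v_l,v_{l+1})$, $F_l=\det(v_l,u_l)$ and $N_l=\det(v_{l+1},u_l)$. Equation (A2) gives

$$\begin{aligned}E_l&=-c_lE_{l-1}+s_lN_{l-1},\\ F_l&=-s_lE_{l-1}-c_lN_{l-1},\\ N_l&=\lambda\big[(1-c_l)N_{l-1}-s_lE_{l-1}\big]-F_{l-1},\end{aligned}$$

with $E_0=F_0=0$ and $N_0=1$. By induction, $N_l$ has leading term $\Lambda_l\lambda^l$, while $E_l$ and $F_l$ have degree at most $l-1$.

Now fix $l$. The sequences $\det(v_l,v_{m+1})$ and $\det(v_l,u_m)$ obey Eq. (A2) in the index $m$, so both have degree at most $m-1$ for $m\ge l$. Expanding $D$ by bilinearity therefore gives $\lambda N_{M-1}$ plus terms of degree at most $M-1$.

**Zeros.** Let $\mathcal T^+=\mathcal T+\operatorname{span}(\rho_1,\rho_2)$. It contains $\lambda v_M$ and $u_{M-1}$. Equation (A2) implies

$$(1-c_l)(u_l-u_{l-1})=s_l(v_{l-1}-v_{l+1}),$$

so $\mathcal T^+$ contains $u_0,\dots,u_{M-1}$. The first line of Eq. (A2) then shows that $\lambda\mathcal T\subset\mathcal T^+$.

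The operator $\mathcal Cf=\Pi(\lambda f)$ on $\mathcal T$ is symmetric. Its spectrum lies in $[-1,1]$, because all nodes $\cos k$ do.

Suppose $D(\lambda_0)=0$ for some $\lambda_0\in\mathbb C$. There is a nonzero $\eta\in\mathbb C^2$ such that the functional $\ell(f)=\eta^Tf(\lambda_0)$ vanishes on $\rho_1$ and $\rho_2$. For $f\in\mathcal T$, the difference $\lambda f-\mathcal Cf$ lies in $\operatorname{span}(\rho_1,\rho_2)$. Hence $\ell(\mathcal Cf)=\lambda_0\ell(f)$.

If $\ell$ vanished on $\mathcal T$, it would vanish on $\mathcal T^+$. This is impossible, since $\mathcal T^+$ contains $v_1=(1,0)$ and $u_0=(0,1)$. So $\lambda_0$ is an eigenvalue of $\mathcal C$. $\square$

### 2. Proof of Theorem 1

**Theorem 1** (Curvature bound, Formal). *Fix regular $\varphi_1,\dots,\varphi_{M-1}$ and $\kappa>0$. Write $x(\varphi)$ for the vector $x$ when $\varphi_M=\varphi$. For all $\varphi,\varphi'$,*

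$$(1+\|x(\varphi)\|_1)(1+\|x(\varphi')\|_1)\ge\Big|\sin\frac\varphi2\,\sin\frac{\varphi'}2\,\sin\frac{\varphi-\varphi'}2\Big|\;\Gamma(\kappa). \tag{B1}$$

*Consequently, for each $\delta\in(0,1)$ and all $\varphi_M$ outside a set of relative measure at most $2\delta$,*

$$(1+\|x\|_1)^2\ge\delta^3\Gamma(\kappa)\qquad\text{and}\qquad\beta_A\le\frac{CnM}{\delta^3\Gamma(\kappa)}.$$

*Proof.* By Eq. (A2), the extrapolation error is

$$\rho(\varphi):=v_{M+1}-\sum_lx_l(\varphi)v_l=(1-\cos\varphi)\rho_1+\sin\varphi\,\rho_2 .$$

Therefore

$$\det(\rho(\varphi),\rho(\varphi'))=4\sin\frac\varphi2\,\sin\frac{\varphi'}2\,\sin\frac{\varphi-\varphi'}2\;D(\lambda).$$

Evaluate this at $\lambda=\cosh\kappa$. Proposition 1 gives $D(\lambda)\ge\Lambda_{M-1}(\cosh\kappa-1)^M$.

Expand the left side by bilinearity. Each term involves a determinant

$$\det(v_i,v_j)=\det(P_0,P_i,P_j)/\sinh^2\kappa,$$

where $P_i$ and $P_j$ may be either version of $P_{M+1}$. Replacing such vertices by $P_M$ changes the half-perimeter by at most $2\kappa$. By Lemma 1, each determinant has modulus at most

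$$\frac{e^{S+2\kappa}}{2\sinh^2\kappa}=\frac{2e^S}{(1-e^{-2\kappa})^2}.$$

The absolute values of the coefficients sum to the left side of Eq. (B1). This proves Eq. (B1).

Call $\varphi$ exceptional if $(1+\|x(\varphi)\|_1)^2<\delta^3\Gamma$. If every exceptional angle has $|\sin(\varphi/2)|<\delta$, they form a set of relative measure at most $\delta$. Otherwise, fix an exceptional $\varphi'$ with $|\sin(\varphi'/2)|\ge\delta$. By Eq. (B1), every exceptional $\varphi$ satisfies $|\sin(\varphi/2)|<\delta$ or $|\sin((\varphi-\varphi')/2)|<\delta$. Each condition has relative measure at most $\delta$. The bound on $\beta_A$ follows from Eq. (A6). $\square$

## Appendix C: Barren gorges at random parameters

**Theorem 2** (Barren gorges are typical, Formal). *Fix $\gamma\in(0,1/100]$ and draw $\theta^*$ uniformly from $[0,2\pi)^M$. With probability tending to one as $M\to\infty$, uniformly in $n\ge2M+2$,*

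$$n\,M^{-CM}\le\frac{\mu_{\min}}2\le\beta_A\le n\,M^{-(1/2-\gamma)M},\qquad\|\dot\theta_A\|_2\ge M^{(1/4-\gamma)M}.$$

### 1. Folding the polygon

**Proposition 2.** *With probability tending to one, there is a $\kappa=(1-\gamma)\log M+O(1)$, depending only on $\varphi_1,\dots,\varphi_{M-1}$, such that $S(\kappa)\le\kappa M/2+O(M)$.*

*Proof.* The half-angles $\zeta_j$ are independent and uniform modulo $\pi$.

**Step 1: a weak layer.** Call a multiple $m$ of $3$ a *candidate* if

$$\frac M2-M^{1-\gamma/2}\le m\le\frac M2,\qquad\zeta_m\in[M^{\gamma-1},2M^{\gamma-1}],\qquad\zeta_{m\pm1}\in[\pi/6,\pi/4].$$

These events are independent for different $m$, and the expected number of candidates is $\Theta(M^{\gamma/2})$. So a candidate exists with probability tending to one.

For a candidate, put

$$t=\cot\zeta_{m-1}+\cot\zeta_{m+1}\in[2,4],\qquad\varepsilon_0=\zeta_m/t,\qquad\chi=M^{-2/5}.$$

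Then $M^{\gamma-1}/4\le\varepsilon_0\le M^{\gamma-1}$. We look for $\varepsilon=e^{-\kappa}$ in the interval $I=[(1-\chi)\varepsilon_0,(1+\chi)\varepsilon_0]$.

**Step 2: the remaining angles.** Condition on $\zeta_{m-1},\zeta_m,\zeta_{m+1}$ and run Eq. (A7) at $\varepsilon=\varepsilon_0$. Each $a_j$ depends only on earlier angles. Hence $b_1,\dots,b_{m-2}$ are independent and uniform modulo $\pi$, as with Prüfer phases in rotation-invariant models [18].

Put $r_j=|\sin b_j(\varepsilon_0)|$, and consider the conditions

$$\prod_{l=i}^j\frac{4\varepsilon_0}{r_lr_{l+1}}\le\frac1{2\chi}\quad(1\le i\le j\le m-3),\qquad r_{m-2}\ge M^{-1/4},\qquad\prod_{j=1}^{m-2}r_j\ge e^{-M}. \tag{C1}$$

Let $C_0=\mathbb E\,r_1^{-0.9}<\infty$. We apply Markov's inequality to the products in the first condition.

- A product with one factor fails with probability at most $C_0^2(8\chi\varepsilon_0)^{0.9}$, using the exponent $0.9$.
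- A product with $p\ge2$ factors fails with probability at most $(2\chi)^{0.45}(4\varepsilon_0)^{0.45p}C_0^{p+1}$, using the exponent $0.45$.

Summing over positions and lengths gives $O(M\chi^{0.45}\varepsilon_0^{0.9})=O(M^{-0.07})$. The second condition fails with probability at most $M^{-1/4}$. The third fails with probability $O(1/M)$ by Chebyshev's inequality, since $-\log r_j$ has mean $\log2<1$ and finite variance.

We treat the other end of the polygon in the same way. Let $\hat\omega$ be the endpoint of the ray from $P_{M-1}$ through $P_M$. Reversing both the order of the vertices and the orientation gives

$$\hat a_{M-1}=0,\qquad\hat b_j=\zeta_j+\hat a_j,\qquad\hat a_{j-1}=-\arctan(\varepsilon\cot\hat b_j).$$

The probability that some candidate violates Eq. (C1) or its mirror image is $O(M^{\gamma/2-0.07})$, which tends to zero. From now on, fix a candidate that satisfies both.

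**Step 3: stability on $I$.** For $\varepsilon\in I$, put $d_j=|a_j(\varepsilon)-a_j(\varepsilon_0)|/r_j$, so that $d_1=0$. If $d_j\le1/2$, then $|\sin b_j(\varepsilon)|\ge r_j/2$. The function $\arctan$ is $1$-Lipschitz, and $|\cot b-\cot b'|\le|b-b'|/|\sin b\sin b'|$. Hence

$$d_{j+1}\le\frac{2\varepsilon_0}{r_jr_{j+1}}(\chi+d_j).$$

Iterating and using Eq. (C1) gives $d_{j+1}\le\chi\sum_{p\ge1}2^{-p}/(2\chi)\le1/2$. By induction,

$$|\sin b_j(\varepsilon)|\ge r_j/2\qquad(1\le j\le m-2,\ \varepsilon\in I). \tag{C2}$$

For large $M$ it follows that $|a_{m-1}(\varepsilon)|\le2\varepsilon M^{1/4}\le M^{-1/2}$, and so $\sin b_{m-1}(\varepsilon)\ge1/3$. No cotangent meets a pole, so $a_m$ is continuous on $I$, and

$$a_m(\varepsilon)=-\varepsilon\cot\zeta_{m-1}+O(\varepsilon_0M^{-1/2}).$$

The same holds for $\hat a_m$, with $\zeta_{m+1}$ in place of $\zeta_{m-1}$.

**Step 4: the fold.** Seen from the forward edge at $P_m$, the points $\omega$ and $\hat\omega$ lie at angles $2(\zeta_m+a_m)$ and $-2\hat a_m$. They coincide when

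$$\zeta_m+a_m(\varepsilon)+\hat a_m(\varepsilon)=t(\varepsilon_0-\varepsilon)+O(\varepsilon_0M^{-1/2})$$

vanishes. Since $\chi\gg M^{-1/2}$, this continuous function has opposite signs at the two ends of $I$. Choose $\varepsilon$ to be a zero.

Lemma 2 now applies to both halves of the polygon in one chart, with $\omega=\hat\omega=\infty$. Each step away from $P_m$ multiplies the height by at most $e^\kappa$. It multiplies the height by at least the corresponding $\sin^2b_j$ or $\sin^2\hat b_j$. By Eqs. (C1) and (C2), Lemma 3 applies with $Q=9\cdot4^Me^{2M}$. Thus

$$S\le\kappa(M-m)+O(M)=\kappa M/2+O(M).\qquad\square$$

### 2. Proof of Theorem 2

*Upper bound.* By Chebyshev's inequality, $\Lambda_{M-1}=\prod_{l<M}2\sin^2\zeta_l\ge e^{-2M}$ with probability tending to one. Take $\kappa$ from Proposition 2. Equation (1) gives

$$\log\Gamma(\kappa)\ge\kappa M-S-O(M)\ge\tfrac12(1-\gamma)M\log M-O(M).$$

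The last angle is independent of $\kappa$ and of the other angles. Theorem 1 with $\delta=1/M$, together with Eq. (A5), now gives the upper bound on $\beta_A$ and the lower bound on $\|\dot\theta_A\|_2$.

*Lower bound.* With probability $1-O(M^{-1/2})$, we have $1-c_l\ge\eta:=M^{-3}$ for all $l$. Let $p_l$ and $p'_l$ be the first components of $v_l$ and $u_l$. On the circle $|\lambda|=K:=2M/\eta^2$, set

$$Y_l=\max_{0\le j\le l}\frac{\max(|p_{j+1}|,\ \eta|p'_j|)}{\Lambda_jK^j}.$$

Then $Y_0=1$, and Eq. (A2) gives

$$Y_l\le\Big(1+\frac2{\eta^2K}\Big)Y_{l-1}=\Big(1+\frac1M\Big)Y_{l-1}.$$

So $Y_l\le e$ for $l\le M$. By Cauchy's estimate, the monic polynomials $p_l(Kz)/(\Lambda_{l-1}K^{l-1})$ have coefficients of modulus at most $e$. Their coefficient matrix is unit triangular, so its inverse has entries of modulus at most $(1+e)^M$.

Let $f=\sum_ly_lp_l$ with $\|y\|_2=1$. Since $\Lambda_{l-1}K^{l-1}\ge1$, some monomial coefficient of $f$ has modulus at least $M^{-CM}$. By Eq. (A3), $\|\sum_ly_lv_l\|^2$ is at least $n$ times the sum of the squared coefficients of $f$ in the Chebyshev basis of the second kind. Those Chebyshev polynomials have monomial coefficients at most $C^M$. Hence $\mu_{\min}\ge nM^{-CM}$, after enlarging $C$. $\square$

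## Appendix D: Barren gorges at Trotter circuits

Conjugation by $Z$ on every second qubit reverses the signs of $J$ and of the odd angles. Complex conjugation reverses the signs of $J$, $g$ and all angles. Both preserve the loss, so in part (i) below we may take $J,g>0$.

**Theorem 3** (Trotter circuits, Formal).

*(i) Let $0<(J+g)\tau<\pi/3$. For $l<M$, set $\theta_l^*=J\tau$ if $l$ is odd and $\theta_l^*=g\tau$ if $l$ is even. For at least one choice of $\theta^*_M\in\{g\tau,g\tau/2\}$,*

$$\beta_A\le CnM^4\tau^{-12}\big[2\cos((J+g)\tau)\big]^{-2M}.$$

*(ii) For each $q\ge1$ there is a $\tau_0>0$ with the following property. Suppose $\tau\le\tau_0$ and $\theta_l^*\in[\tau,q\tau]$ for all $l<M$. Then for each $\delta\in(0,1)$ and all $\theta^*_M$ outside a set of relative measure at most $2\delta$,*

$$\beta_A\le n\,\delta^{-3}(M/\tau)^{C}e^{-M/(4q^2)}.$$

The two choices in (i) prepare the first- and second-order Trotter states, because an initial rotation by $A$ acts on $|\psi_0\rangle$ as a phase.

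*Proof.* (i) The isometry $W=R_1^{-1}R_2^{-1}$ maps $P_l$ to $P_{l+2}$ for $l\le M-2$. Its half-trace in the two-dimensional representation is

$$\cos\zeta_1\cos\zeta_2-\cosh\kappa\,\sin\zeta_1\sin\zeta_2 .$$

Choose $\kappa$ to make this equal to $-1$. Since $\zeta_1+\zeta_2=2(J+g)\tau$, this means

$$(\cosh\kappa-1)\sin\zeta_1\sin\zeta_2=2\cos^2((J+g)\tau).$$

In particular $3/2\le\cosh\kappa\le C/\tau^2$.

The isometry $W$ is now parabolic, so it is a horizontal translation in a suitable chart. Hence

$$\sinh\tfrac12d(P_l,P_{l+2j})=j\sinh\tfrac12d(P_l,P_{l+2})\le j\sinh\kappa .$$

The polygon therefore has diameter at most $3\kappa+2\log M$, and $e^{-S}\ge c\,\tau^9M^{-3}$. Moreover,

$$(\cosh\kappa-1)^2(1-c_1)(1-c_2)=[2\cos((J+g)\tau)]^4 .$$

Together these give $\Gamma\ge c\,\tau^9M^{-3}[2\cos((J+g)\tau)]^{2M}$. Apply Eq. (B1) with $\varphi=4g\tau$ and $\varphi'=2g\tau$, for which the product of sines is at least $c\tau^3$. Equation (A6) completes the proof.

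(ii) We have $\zeta_j\in[2\tau,2q\tau]$. Take $\varepsilon=4\tau^2/5$ in Eq. (A7). If $6\tau/5\le b_j\le\zeta_j$ and $\tau$ is small, then

$$\frac{\tau}{3q}\le-a_{j+1}\le\frac{2\tau}3 .$$

Starting from $b_1=\zeta_1$, induction gives

$$\frac{6\tau}5\le b_j\le\Big(1-\frac1{6q^2}\Big)\zeta_j\qquad(2\le j<M).$$

For $j\ge1$ it follows that $y_j/y_{j+1}=(1+O(\tau^2))\,b_j^2/\varepsilon\ge1$, and $y_0/y_1=e^\kappa$. Lemma 3 with $m=M$ and $Q=1$ gives

$$e^S\le(M/\tau)^C\prod_{j=1}^{M-1}\frac{y_j}{y_{j+1}}.$$

On the other hand, $(\cosh\kappa-1)(1-c_j)=(1+O(\tau^2))\,\zeta_j^2/\varepsilon$. For small $\tau$ and $j\ge2$, this exceeds $y_j/y_{j+1}$ by a factor of at least $e^{1/(4q^2)}$. Therefore $\Gamma\ge(\tau/M)^Ce^{M/(4q^2)}$, and Theorem 1 applies. $\square$

## Appendix E: Training inside the gorge

### 1. Extrapolation with bounded coefficients

**Proposition 3.** *For uniformly random $\theta^*$, with probability $1-O(M^{-1/8})$ there is an $\tilde x\in\mathbb R^M$ with*

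$$\|\tilde x\|_2\le1,\qquad\Big\|v_{M+1}-\sum_l\tilde x_lv_l\Big\|^2\le2n\,e^{-2M^{1/4}}.$$

*Proof.* We use the log-determinant potential familiar from linear bandits [19]. Regard the $\mathbf h_l$ as unit vectors in $L^2([0,2\pi],dk/2\pi;\mathbb R^3)$. Put $\eta=e^{-M^{1/4}}$ and

$$Z_N=\min_{z\in\mathbb R^N}\Big(\eta^{-2}\Big\|\mathbf h_{N+1}-\sum_{l=1}^Nz_l\mathbf h_l\Big\|_{L^2}^2+\|z\|_2^2\Big).$$

Let $G$ be the Gram matrix of $\mathbf h_1,\dots,\mathbf h_{M+1}$. Gram–Schmidt orthogonalization of the vectors $(\mathbf h_l/\eta,e_l)$ gives

$$\sum_{N=0}^M\log(1+Z_N)=\log\det(1+G/\eta^2).$$

The product $\mathbf h_i\cdot\mathbf h_j$ is a function of $\lambda$ and of the angles strictly between $i$ and $j$. That function is unchanged by a shift of the indices. Imposing $z_1=0$ in $Z_N$ therefore produces a variable with the law of $Z_{N-1}$. So $\mathbb E\log(1+Z_N)$ is non-increasing in $N$, and

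$$(M+1)\,\mathbb E\log(1+Z_M)\le\mathbb E\log\det(1+G/\eta^2). \tag{E1}$$

Next we bound the high Fourier modes. Write $R_y(k+i\kappa)=R_y(k)e^{\kappa\Sigma}$, where $\Sigma$ is Hermitian and $\Sigma^3=\Sigma$. Then

$$e^{2\kappa\Sigma}\le\cosh2\kappa+\Sigma\sinh2\kappa .$$

The average of $R_z^\dagger\Sigma R_z$ over a uniform angle vanishes, and so does $\hat z^\dagger\Sigma\hat z$. Working through Eq. (A1) one factor at a time gives, for all real $\kappa$,

$$\mathbb E\,|\mathbf h_l(k+i\kappa)|^2\le(\cosh2\kappa)^l\le e^{2(M+1)\kappa^2}.$$

Apply Parseval's identity with $\kappa=\pm d/(2M+2)$. The expected squared norm of the modes of $\mathbf h_l$ with frequency above $d$ in modulus is at most $2e^{-d^2/(2M+2)}$. For $d=\lceil\sqrt{8(M+1)M^{1/4}}\,\rceil$, this is at most $2\eta^4$.

Split $G=G'+G''$ into its low- and high-frequency parts, both positive semidefinite. The matrix $G'$ has rank at most $6d+3$ and norm at most $M+1$. Hence

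$$\mathbb E\log\det(1+G/\eta^2)\le(6d+3)\log\!\Big(1+\frac{M+1}{\eta^2}\Big)+\frac{\mathbb E\operatorname{Tr}G''}{\eta^2}=O(M^{7/8}).$$

By Eq. (E1) and Markov's inequality, $Z_M\le1$ with probability $1-O(M^{-1/8})$. Let $\tilde x$ be the minimizer. The function $|\mathbf h_{M+1}-\sum_l\tilde x_l\mathbf h_l|^2$ is an even trigonometric polynomial of degree at most $M$. Equation (A3) then converts the $L^2$ bound into the claim. $\square$

### 2. Proof of Theorem 4

**Theorem 4** (Trainability without curvature, Formal). *For uniformly random $\theta^*$, the following holds with probability $1-O(M^{-1/8})$. Let*

$$\sqrt n\,e^{-M^{1/4}}\le\nu\le1,\qquad0<\delta t\le\frac{\nu^3}{n^4M^2}.$$

*Run gradient descent on $\mathcal L(\cdot,\delta t)$ from $\theta^*$, with learning rate $\alpha=1/(4nM)$, for $N=\lceil nM/\nu^2\rceil$ iterations. Then all iterates are within Euclidean distance $C\delta t$ of $\theta^*$, and the final loss is at most $C\nu^2\delta t^2$.*

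*Proof.* We may assume $M$ is large. Let

$$Q(y)=\Big\|\sum_ly_lv_l-gv_M-Jv_{M+1}\Big\|^2 .$$

By Proposition 3, the vector $z=ge_M+J\tilde x$ satisfies $\|z\|_2=O(1)$ and $Q(z)=O(\nu^2)$.

First consider the Landweber iteration [20], $\bar y_{s+1}=\bar y_s-\alpha\nabla Q(\bar y_s)$ with $\bar y_0=0$. Since $0\le\nabla^2Q\le1/\alpha$, the update map is non-expansive and $Q(\bar y_s)$ is non-increasing. Convexity also gives

$$2\alpha\big(Q(\bar y_{s+1})-Q(z)\big)\le\|\bar y_s-z\|_2^2-\|\bar y_{s+1}-z\|_2^2 .$$

Summing over $s$ and using $\alpha N=\Theta(\nu^{-2})$ yields $\|\bar y_s\|_2=O(1)$ for all $s\le N$, and $Q(\bar y_N)=O(\nu^2)$.

Now write the true iterates as $\theta^*+\delta t\,y_s$. The $y_s$ are gradient-descent iterates, with the same learning rate, for

$$\tilde Q(y)=\delta t^{-2}\mathcal L(\theta^*+\delta t\,y,\delta t).$$

Every third partial derivative of $\mathcal L$ is $O(n^3)$, because $A$, $B$ and $H$ have norm $O(n)$. By Eq. (A4), on any ball $\|y\|_2=O(1)$, both $|\tilde Q-Q|$ and $\|\nabla\tilde Q-\nabla Q\|_2$ are

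$$O(n^3M^{3/2}\delta t)=O\!\left(\frac{\nu^3}{n\sqrt M}\right).$$

Non-expansiveness gives, by induction on $s\le N$,

$$\|y_s-\bar y_s\|_2\le\alpha N\cdot O\!\left(\frac{\nu^3}{n\sqrt M}\right)=O\!\left(\frac{\nu}{n\sqrt M}\right).$$

This is less than one, so the iterates remain in a fixed ball and the induction closes. Finally, $\sqrt Q$ is $\sqrt{2nM}$-Lipschitz. Hence $Q(y_N)=O(\nu^2)$, and therefore $\tilde Q(y_N)=O(\nu^2)$. $\square$
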